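\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newcommand{\F}{\mathbb{F}}
\newcommand{\load}{\operatorname{load}}

\begin{document}

\title{Delay-Optimal Task Graph Partition for Mobile-Edge Cloud Computing Is NP-Hard to Approximate Within a Polynomial Factor}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Computation offloading splits the task graph of an application between a mobile device and an edge cloud. We study how well the critical-path delay can be minimized on a general acyclic graph with $n$ components, when each component runs at one location and parallel branches do not contend for processors or bandwidth. We give an $O(\sqrt n)$-approximation algorithm, and we prove that approximation within $n^{\alpha}$ is NP-hard for a small absolute constant $\alpha>0$. Assuming $\mathrm P\ne\mathrm{NP}$, we also find the best polynomial-time ratio when any one of three system parameters is fixed. It is exactly $\sigma$ when the cloud is $\sigma$ times as fast as the device, so no efficient algorithm has a better guarantee than never offloading. It is $\Theta(H)$ on graphs of depth $H$, and $\Theta(W)$ when data sizes differ by a factor of at most $W$. The polynomial lower bound follows from a self-contained reduction from 3SAT, based on algebraic commitments and a Kakeya-type inequality.
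\end{abstract}

\section{Introduction}

A mobile application can finish sooner by running its heavy components in a nearby cloud. However, each dependency between an offloaded component and a local one requires a wireless transfer. A user must therefore decide which components to offload before it can tell the operator what bandwidth and virtual machine it needs.

Chen \emph{et al.} \cite{chen} build an on-demand service around this decision. For each resource profile, the user partitions its task graph to minimize the delay. It then requests the smallest profile that meets its deadline, and the operator admits and prices the requests. Their partition step is a backward induction, which is presented as optimal but is not always so (see Section \ref{model}). Ait Aba \emph{et al.} \cite{aba} later showed that such two-platform partition is NP-complete, and solved it on trees and series-parallel graphs. This leaves the question on which the framework depends: can a nearly optimal partition of a general task graph be computed efficiently?

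In this paper we show that it cannot, unless $\mathrm P=\mathrm{NP}$, and we quantify what can be achieved. All results concern the critical-path model of Section \ref{model}.

$\bullet$ \emph{We prove NP-hardness of approximation within a polynomial factor.} The factor is $n^\alpha$ for an absolute constant $\alpha>0$. Meeting a feasible deadline remains hard even with $n^\alpha$ times the bandwidth, an arbitrarily fast virtual machine and a deadline $n^\alpha$ times as long.

$\bullet$ \emph{We design an approximation algorithm for all task graphs.} Its ratio is $O(\min\{\sqrt n,H,W\})$, where $H$ is the depth and $W$ is the ratio of the largest to the smallest data size. Thus the best ratio in terms of $n$ is $n^{\Theta(1)}$ unless $\mathrm P=\mathrm{NP}$. We do not determine the exponent.

$\bullet$ \emph{We obtain matching bounds for fixed speedup, depth or data spread.} For a fixed speedup $\sigma$, local execution is a $\sigma$-approximation and every smaller constant ratio is NP-hard. For fixed $H$ or fixed $W$, improving on our algorithm by more than an absolute constant factor is NP-hard.

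Section \ref{model} sets up the model and Section \ref{alg} presents the algorithm. Section \ref{games} constructs a game with a polynomial gap, which Section \ref{hard} turns into lower bounds for task graphs. Related work and concluding remarks follow in Sections \ref{related} and \ref{concl}.

\section{System Model}\label{model}

We use the single-user model of \cite{chen}. A task graph is a directed acyclic graph $(\mathcal V,\mathcal E)$ with $n$ components. Every component has a directed path to the output component $o$.

Component $i$ needs $C_i\ge0$ cycles. It takes time $T_i^{\rm dev}=C_i/F^0$ on the device and $T_i^{\rm cl}=C_i/F^c$ in the cloud. An edge $(i,j)$ carries $D_{ij}$ bits and has transfer time $T_{ij}=D_{ij}/R$. The rate $R$ is proportional to the number of subchannels that the user holds. All numbers are rational.

\begin{defn}
(Task Graph Partition) A partition assigns a location $y_i\in\{{\rm dev},{\rm cl}\}$ to each component, with $y_o={\rm dev}$. An edge is \emph{cut} if its ends have different locations. The delay is
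\[
Z(y)=\max_{P}\Big(\sum_{i\in P}T_i^{y_i}+\sum_{(i,j)\in P\text{ cut}}T_{ij}\Big),
\]
where $P$ ranges over directed paths. The problem is to minimize $Z(y)$, and we write $Z^*$ for the minimum.
\end{defn}

The \emph{speedup} is $\sigma=F^c/F^0\ge1$. The \emph{depth} $H$ is the largest number of edges on a directed path. The \emph{spread} is $W=\max D_{ij}/\min D_{ij}$, taken to be infinite if some $D_{ij}=0$.

Running everything locally gives delay at most $\sigma Z^*$, because offloading shortens each component by a factor of at most $\sigma$.

The backward induction of \cite{chen} can be equally far from optimal, since it fixes the location of a component before considering its predecessors. Take a chain $a\to b\to o$ with $F^0=1$, $C_a=\sigma$, $C_b=C_o=0$, $T_{ab}=\sigma$ and $T_{bo}=\varepsilon>0$. The induction keeps $b$ on the device and obtains delay $\sigma$. Offloading $a$ and $b$ gives $1+\varepsilon$. We will see that every polynomial-time algorithm suffers such a loss on some graph, unless $\mathrm P=\mathrm{NP}$.

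\section{Approximate Task Graph Partition}\label{alg}

\subsection{Fractional Partition}

Let $x_i\in[0,1]$ be the offloaded fraction of component $i$, and put $p_i=(1-x_i)T_i^{\rm dev}+x_iT_i^{\rm cl}$. For each $\theta\in\{0\}\cup\{T_{ij}\}$, consider the linear program
\begin{align*}
\min\quad &T\\
\text{s.t.}\quad &T\ge\theta,\qquad x_o=0,\\
&p_i\le t_i\le T, &&i\in\mathcal V,\\
&t_j\ge t_i+T_{ij}|x_i-x_j|+p_j, &&(i,j)\in\mathcal E,\\
&x_i=x_j &&\text{if }T_{ij}>\theta.
\end{align*}
We keep the solution with the smallest $T$ over all $\theta$. An optimal partition, with its completion times, is feasible when $\theta$ is its largest cut transfer time (or $0$ if it cuts nothing). Hence $T\le Z^*$. Moreover, every directed path $P$ satisfies
\begin{equation}\label{path}
\sum_{i\in P}p_i+\sum_{(i,j)\in P}T_{ij}|x_i-x_j|\le T.
\end{equation}

\subsection{Rounding Algorithm}

The algorithm returns the best of the following partitions.
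\begin{enumerate}
\item \emph{Local execution.} Offload nothing.
\item \emph{Fixed threshold.} Split $[1/3,2/3)$ into $\lceil\sqrt n\rceil$ equal half-open intervals. Choose one that contains $x_i$ for at most $\sqrt n$ components $i$, and let $\tau$ be its midpoint. Offload $i$ if $x_i>\tau$.
\item \emph{Moving threshold.} If $T_{\min}=\min T_{ij}$ is positive, let $\tau(t)$ be the triangle wave that starts at $1/3$ and moves between $1/3$ and $2/3$ with slope $\pm2/T_{\min}$. Offload $i$ if $x_i>\tau(t_i)$.
\end{enumerate}

\subsection{Performance Analysis}

\begin{thm}\label{upper}
The algorithm runs in polynomial time and has approximation ratio at most
\[
\rho=\min\{\sigma,\ 7\sqrt n+9,\ H+3,\ 13W+3\}.
\]
\end{thm}

\begin{proof}
The algorithm solves at most $|\mathcal E|+1$ linear programs, and local execution gives the bound $\sigma$. In both roundings, an offloaded component has $x_i>1/3$ and a local one has $x_i\le2/3$. Thus $o$ stays local and component $i$ takes time at most $3p_i$. By (\ref{path}), computation contributes at most $3T$ to any path.

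Consider the fixed threshold. A cut edge has $x_i\ne x_j$, so $T_{ij}\le\theta\le T$. This gives the bound $H+3$. A path has at most $\sqrt n$ edges with both ends in the chosen interval. Every other cut edge has $|x_i-x_j|\ge1/(6\lceil\sqrt n\rceil)$, so by (\ref{path}) these edges cost at most $6\lceil\sqrt n\rceil T$ in total. The delay is therefore at most $(7\sqrt n+9)T$.

Consider the moving threshold. If $T<T_{\min}$, then $\theta=0$, so $x=0$ and nothing is cut. Suppose that $T\ge T_{\min}$. Every edge satisfies
\[
|x_j-x_i|\le(t_j-t_i)/T_{\min}.
\]
The wave is linear on consecutive half-open intervals of length $T_{\min}/6$, and at most $6T/T_{\min}+1$ of these meet $[0,T]$. While a path stays in one interval, $x_i-\tau(t_i)$ is monotone along it, so at most one of its edges is cut there. Including the edges between intervals, a path has at most $12T/T_{\min}+1\le13T/T_{\min}$ cut edges. Each costs at most $WT_{\min}$.
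\end{proof}

Intuitively, a path can cross a fixed threshold many times at almost no fractional cost, but it cannot keep up with the moving one.

Theorem \ref{upper} also gives a demanding strategy. The user scans the profiles in increasing order of occupancy and stops when the computed delay is at most $\rho$ times the deadline. The chosen profile occupies no more resources than any profile that can meet the deadline itself.

\section{Reporting Games With a Polynomial Gap}\label{games}

In our hard task graphs, a partition will describe a strategy in a question-and-answer game. Transfers that represent the same report will run in parallel, whereas those that represent conflicting reports will run in sequence. We therefore need a game in which cheating produces polynomially many conflicting reports.

Throughout this section, $N$ is a large integer and $\F=\F_{p^d}$ is a finite field of characteristic $p$ with $|\F|\ge N^8$.

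\subsection{Problem Formulation}

\begin{defn}
(Reporting Game) A game with $r$ rounds and width $k$ has finite nonempty question sets $Q_1,\dots,Q_r$. In round $j$, a player receives $q_j\in Q_j$ and gives an answer in $\F^k$.

Each question sequence $q$ determines a \emph{register} $z(q)$ and a circuit $V_q$ with at most $k$ gates. A gate applies a partial function $\F^2\to\F$, given by its table, to two answer entries or earlier gates. The circuit rejects if some gate is undefined. Otherwise it produces the \emph{record} $(z(q),v)$, where $v$ is the value of its last gate.
\end{defn}

Shorter answers are padded. A \emph{strategy} chooses the $j$th answer as a function of $q_1,\dots,q_j$, and it is \emph{valid} if it is never rejected. The \emph{load} of a set of records is the largest number of distinct records in it that share a register. We write $\load(\Gamma)$ for the minimum load of the set of records produced by a valid strategy of the game $\Gamma$. It is infinite if no valid strategy exists.

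\begin{thm}\label{game}
Given a sufficiently large $N$ and a 3-CNF formula with at most $N$ variables and $N$ clauses, one can construct in time $N^{O(1)}$ a game $\Gamma$ with $22$ rounds and width $6$, over a field of size $N^{O(1)}$, with the following property. If the formula is satisfiable, then $\load(\Gamma)=1$. Otherwise $\load(\Gamma)\ge N$.
\end{thm}

Such a game is easy to obtain with width $N$, by asking for the whole assignment. We will shorten the answers by replacing each with a digest from which single entries can be opened.

\begin{defn}
(Commitment Scheme) A commitment scheme for $\F^k$ is a four-round game of the following form. A \emph{seed} is answered by a \emph{digest}, a \emph{position} $i\in\{1,\dots,k\}$ by an \emph{opening}, and a \emph{challenge} by a \emph{proof}. A \emph{final question} follows, whose answer is not read.

A \emph{certificate} for a given seed, digest and position consists of one opening and one proof for each challenge, such that no challenge and final question lead to rejection. Its \emph{value} is the first entry of the opening. Its records are those produced over all challenges and final questions. We require two properties.
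\begin{enumerate}
\item[(P1)] For every $w\in\F^k$, one can choose a digest for each seed, and a certificate of value $w_i$ for each seed and position $i$, so that all their records together have load $1$.
\item[(P2)] Let $\mathcal L$ be a set of records. Suppose that for every seed there are a digest and a position admitting two certificates of different values, all of whose records lie in $\mathcal L$. Then $\mathcal L$ has load at least $N$.
\end{enumerate}
\end{defn}

\subsection{Reducing the Width}

\begin{lem}\label{compose}
Let $\Gamma$ have $r$ rounds and width $k$, and suppose that a commitment scheme for $\F^k$ has width $k'$. For fixed $r$, one can construct in polynomial time a game $\Gamma'$ with $r+5$ rounds and width $3k'$ such that
\begin{align*}
\load(\Gamma)=1&\ \Longrightarrow\ \load(\Gamma')=1,\\
\load(\Gamma)\ge N&\ \Longrightarrow\ \load(\Gamma')\ge N.
\end{align*}
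\end{lem}

\begin{proof}
We first make the verification local. Append a round with a single possible question, in which the player lists the gate values of $V_q$. Append another round whose question names a gate, with any surplus index naming the last gate. The new circuit reads the two inputs and the listed value of that gate, and rejects unless they agree with its table. For the last gate, it records the listed value in $z(q)$. For any other gate, it records $0$ in a dummy register. Two gates suffice for this check.

Call the resulting game $\Gamma^\circ$. A valid strategy must list the true gate values, so $\load(\Gamma^\circ)=\load(\Gamma)$. The check reads three entries, which are determined by the questions. Let the $a$th of them be entry $i_a$ of answer $j_a$, for $a=1,2,3$.

\emph{Construction.} The game $\Gamma'$ proceeds as follows.
\begin{itemize}
\item In round $j\le r+2$, the question is $q_j$ together with a seed $u_j$, and the answer is a digest. Write $h_j=(q_1,u_1,\dots,q_{j-1},u_{j-1},q_j)$ for the history before $u_j$.
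\item In round $r+3$, which has a single possible question, the player gives three openings.
\item In round $r+4$, the question is an index $a\in\{0,1,2,3\}$ and a challenge. The answer is a proof.
\item In round $r+5$, a final question is asked.
\end{itemize}
If $a=0$, we apply the check of $\Gamma^\circ$ to the first entries of the three openings, and keep its register. If $a\ge1$, we apply the circuit of the scheme to seed $u_{j_a}$, the digest of round $j_a$, position $i_a$, the $a$th opening and the last two rounds. Its register $z$ is renamed $(h_{j_a},z)$. These registers are distinct from those of $\Gamma^\circ$.

\emph{Completeness.} Take a strategy of load $1$ for $\Gamma^\circ$. Its $j$th answer is determined by $h_j$. Use the digests and certificates that (P1) provides for this answer. Then each register of $\Gamma'$ receives at most one value.

\emph{Soundness.} Take a valid strategy for $\Gamma'$ with load below $N$. Fix a history $h_j$ and a seed $u_j$, which together determine a digest. Every continuation through round $r+3$, and every $a\ge1$ with $j_a=j$, yields a certificate for this seed and digest at position $i_a$. Call $u_j$ \emph{binding} if any two such certificates for the same position have equal values.

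Some seed is binding. Otherwise (P2), applied to the records in the registers $(h_j,\cdot)$, would give load at least $N$.

Now play $\Gamma^\circ$ as follows. On receiving $q_j$, choose the first binding seed for the current history. Answer with the vector of the common certificate values, putting $0$ in positions that are never opened. For every question sequence, the three entries read by $\Gamma^\circ$ equal the three values opened in the corresponding play of $\Gamma'$. The case $a=0$ shows that this strategy is valid and produces only records of the given strategy. Hence $\load(\Gamma^\circ)<N$.
\end{proof}

\subsection{Committing to Long Answers}

Our first scheme relies on the following inequality. Its proof adapts Dvir's method for Kakeya sets \cite{dvir}; see \cite{eot,nw} for related estimates.

\begin{lem}\label{kakeya}
Suppose that $p^{1/8}\ge d(L+1)$, and let $S,B\subseteq\F^2$. Assume that for every $(u,v)\in B$ there are $x\in\F$ and a polynomial $\delta$ over $\F$ of degree at most $L$ such that $\delta(0)=0$, $\delta'(0)=v$ and
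\[
(u+\lambda x,\delta(\lambda))\in S\quad\text{for all }\lambda\in\F_p.
\]
Then $|S|\ge p^{-d/4}|B|$.
\end{lem}

\begin{proof}
Choose a basis to identify $\F$ with $\F_p^d$, and put $A=\lceil p^{7/8}\rceil$. Let $\mathcal P$ be the space of polynomials $Q(X,Y)$ over $\F_p$, in two blocks of $d$ variables, that have degree less than $A$ in each variable. Let $\mathcal I(S)$ and $\mathcal I(B)$ be the subspaces that vanish on $S$ and on $B$.

Suppose that $Q\in\mathcal I(S)$ has no monomial of total $Y$-degree below $e$, and let $Q_e$ be its part of $Y$-degree exactly $e$. For $(u,v)\in B$, the univariate polynomial $Q(u+\lambda x,\delta(\lambda))$ has degree at most $d(L+1)(A-1)<p$. It vanishes on $\F_p$, so it is identically zero. Since $\delta(\lambda)=\lambda v+\cdots$, its coefficient of $\lambda^e$ is $Q_e(u,v)$. Thus $Q_e\in\mathcal I(B)$.

The kernel of $Q\mapsto Q_e$ consists of the members of $\mathcal I(S)$ with no monomial of $Y$-degree below $e+1$. The images for different $e$ are linearly independent. Summing over $e$ gives $\dim\mathcal I(B)\ge\dim\mathcal I(S)$, and hence
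\[
\dim\mathcal P/\mathcal I(B)\le\dim\mathcal P/\mathcal I(S)\le|S|.
\]

Finally, choose a random $A$-element subset of $\F_p$ independently for each of the $2d$ coordinates. For some choice, the product of these subsets contains at least $(A/p)^{2d}|B|$ points of $B$. Every $\F_p$-valued function on this product is interpolated by a member of $\mathcal P$. Therefore
\[
\dim\mathcal P/\mathcal I(B)\ge(A/p)^{2d}|B|\ge p^{-d/4}|B|.\qedhere
\]
\end{proof}

For $k\ge3$, define
\begin{equation}\label{params}
\ell=\lceil\log_2k\rceil,\quad L=\ell^2,\quad m=1+\Big\lceil\frac{\log k}{\log\ell}\Big\rceil.
\end{equation}

\begin{lem}\label{long}
If $m\le\ell$, $d\ge8m$ and $p^{1/8}\ge d(L+1)$, then $\F^k$ has a commitment scheme of width $\ell^3$. It can be constructed in time polynomial in $k$ and $|\F|$.
\end{lem}

\begin{proof}
The number of vectors $J\in\mathbb Z_{\ge0}^m$ with coordinate sum $L$ is
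\[
\binom{L+m-1}{m-1}\ge\ell^{m-1}\ge k.
\]
Identify the positions with distinct such vectors. For each position $J$, fix a chain $0=I_0,I_1,\dots,I_L=J$, where $I_{t+1}$ is obtained from $I_t$ by adding $1$ in a coordinate $j_t$.

\emph{Construction.} The scheme has the following rounds.
\begin{itemize}
\item The seed is $u\in\F$, and the digest is $b_0\in\F$.
\item The opening of position $J$ is an array $(g_{t,j})$ with $0\le t<L$ and $1\le j\le m$. Put $b_{t+1}=g_{t,j_t}$. The array is listed with $b_L$ first.
\item The challenge is $(t,x)$ with $0\le t<L$ and $x\in\F$. The proof lists the coefficients of a polynomial $\pi$ of degree at most $L$.
\item The final question is $\lambda\in\F_p$.
\end{itemize}
The circuit checks that
\begin{equation}\label{check}
\pi(0)=b_t,\qquad\pi'(0)=\sum_{j=1}^m g_{t,j}\,x^{p^{j-1}},
\end{equation}
and records $\pi(\lambda)$ in register $(I_t,u+\lambda x)$. It needs at most $L+m+2$ gates, and each answer has at most $Lm$ entries. So the width is at most $\ell^3$.

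\emph{Property (P1).} Given $w$, define
\begin{align*}
P(X_1,\dots,X_m)&=\sum_Jw_J\frac{X^J}{J!},\\
\phi(u)&=(u,u^p,\dots,u^{p^{m-1}}).
\end{align*}
The factorials are invertible because $L<p$, and $\partial^JP=w_J$ for every position $J$. Answer with
\begin{align*}
b_0&=P(\phi(u)),\\
g_{t,j}&=(\partial_j\partial^{I_t}P)(\phi(u)),\\
\pi(X)&=(\partial^{I_t}P)(\phi(u)+X\phi(x)).
\end{align*}
Then $b_L=w_J$, and (\ref{check}) holds by the chain rule. The map $\phi$ is $\F_p$-linear, so the only value recorded in a register $(I,\xi)$ is $(\partial^IP)(\phi(\xi))$.

\emph{Property (P2).} Let $\Lambda$ be the load of $\mathcal L$. For each seed $u$, take the two certificates and mark the second by tildes. We have $b_0=\tilde b_0$ and $b_L\ne\tilde b_L$. Hence some $t$ satisfies $b_t=\tilde b_t$ and $b_{t+1}\ne\tilde b_{t+1}$. For this $t$, put $I(u)=I_t$ and
\[
\Delta_u(x)=\sum_{j=1}^m(g_{t,j}-\tilde g_{t,j})x^{p^{j-1}}.
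\]
This is a nonconstant polynomial of degree at most $p^{m-1}$, so it takes at least $p^{d-m}$ values on $\F$.

There are at most $L^m\le p^m$ possibilities for $I(u)$. Fix a vector $I$ that occurs for at least $p^{d-m}$ seeds, and let
\[
B=\{(u,\Delta_u(x)):I(u)=I,\ x\in\F\}.
\]
Let $S$ consist of all pairs $(\xi,v-\tilde v)$ such that $v$ and $\tilde v$ are recorded in register $(I,\xi)$ of $\mathcal L$. Then $|B|\ge p^{2d-2m}$ and $|S|\le p^d\Lambda^2$.

For a point $(u,\Delta_u(x))$ of $B$, let $\delta=\pi-\tilde\pi$ be the difference of the two proofs for challenge $(t,x)$. By (\ref{check}), $\delta(0)=0$ and $\delta'(0)=\Delta_u(x)$. Also $(u+\lambda x,\delta(\lambda))\in S$ for every $\lambda\in\F_p$. Lemma \ref{kakeya} gives
\[
p^d\Lambda^2\ge p^{2d-2m-d/4}\ge p^{3d/2}.
\]
Thus $\Lambda\ge|\F|^{1/4}\ge N$.
\end{proof}

The chain of derivatives acts as an authentication path in a hash tree. Independent seeds for its $L$ levels would make the game superpolynomially large. Evaluating at the Frobenius powers of $u$ lets all levels share one field element as their seed.

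\subsection{Committing to Short Answers}

The second scheme has constant width, but it applies only to very short vectors.

\begin{lem}\label{short}
Suppose that $k\le N$ and that the product $\Pi$ of the first $k$ primes divides $d$. Then $\F^k$ has a commitment scheme of width $2$, constructible in time polynomial in $|\F|$.
\end{lem}

\begin{proof}
Let $e_1,\dots,e_k$ be these primes. Define automorphisms $\psi_j(x)=x^{p^{\Pi/e_j}}$ of $\F$, and choose $\gamma_i\in\F_{p^{e_i}}\setminus\F_p$. For $j\ne i$, the prime $e_i$ divides $\Pi/e_j$, so $\psi_j(\gamma_i)=\gamma_i$. Since $e_i$ and $\Pi/e_i$ are coprime, $\eta_i=\psi_i(\gamma_i)-\gamma_i$ is nonzero. Consequently, $f_w(x)=\sum_jw_j\psi_j(x)$ satisfies
\begin{equation}\label{twist}
f_w(\gamma_ix+y)=\gamma_if_w(x)+f_w(y)+\eta_iw_i\psi_i(x).
\end{equation}

The seed is $(x,y)\in\F^2$, the digest is $(b_1,b_2)$, and the opening of position $i$ is one element $v$. There is a single challenge, and its proof is not read. The final question selects one of two actions:
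\begin{itemize}
\item record $v$ in register $i$;
\item record $a=\gamma_ib_1+b_2+\eta_iv\psi_i(x)$ in register $(i,\xi)$, where $\xi=\gamma_ix+y$.
\end{itemize}

For (P1), use the digest $(f_w(x),f_w(y))$ and the opening $w_i$. By (\ref{twist}), register $(i,\xi)$ receives only $f_w(\xi)$.

For (P2), let $\Lambda$ be the load of $\mathcal L$. The two certificates for a seed give a tuple $(i,\xi,v,\tilde v,a,\tilde a)$ with $v\ne\tilde v$. This tuple determines the seed, because
\[
a-\tilde a=\eta_i(v-\tilde v)\psi_i(x),\qquad y=\xi-\gamma_ix.
\]
There are at most $k|\F|\Lambda^4$ such tuples. Hence $\Lambda^4\ge|\F|/k\ge N^4$.
\end{proof}

\subsection{Proof of Theorem \ref{game}}

\begin{proof}
Put $k_0=N$ and $k_{j+1}=3\lceil\log_2k_j\rceil^3$ for $j=0,1,2$. These numbers tend to infinity with $N$, and $k_3=O((\log\log\log N)^3)$. The product $\Pi$ of the first $k_3$ primes is therefore
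\[
\Pi=2^{O(k_3\log k_3)}=(\log N)^{o(1)}.
\]

Take $\ell,L,m$ from (\ref{params}) with $k=N$. Let $d$ be the least multiple of $\Pi$ that is at least $8m$, and let $p$ be a prime between $\ell^{32}$ and $2\ell^{32}$. For large $N$ we have $d\le9m$ and
\[
d(L+1)\le\ell^4\le p^{1/8},\qquad N^8\le p^d\le N^{O(1)}.
\]
The field $\F$ can be constructed by exhaustive search in time $N^{O(1)}$. The hypotheses of Lemma \ref{long} hold for $k_0$. For large $N$ they also hold for $k_1$ and $k_2$, whose parameters $L$ and $m$ are smaller.

Start with a two-round game of width $N$. The player first gives a vector in $\F^N$, whose nonzero entries stand for true variables. The second question names a clause. The circuit rejects if the clause is false, and otherwise records $0$. This game has load $1$ if the formula is satisfiable, and infinite load otherwise.

Apply Lemma \ref{compose} three times with the schemes of Lemma \ref{long}. The widths become $k_1$, $k_2$ and $k_3$. Apply it once more with the scheme of Lemma \ref{short}. The result has width $6$ and $2+4\cdot5=22$ rounds. Each of the four steps takes polynomial time and preserves the gap between $1$ and $N$.
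\end{proof}

\section{Hardness of Task Graph Partition}\label{hard}

\subsection{From Games to Task Graphs}

\begin{thm}\label{main}
There is an absolute constant $\kappa$ with the following property. Let $N$ be sufficiently large, and let $\sigma>1$ and $0<\varepsilon\le1$ be rationals with $K=\lceil4\sigma/\varepsilon\rceil\le N$. From a 3-CNF formula with at most $N$ variables and $N$ clauses, one can construct in polynomial time a task graph with at most $N^\kappa$ components, speedup $\sigma$, depth at most $3K+1$ and at most three data sizes, such that:
\begin{enumerate}
\item if the formula is satisfiable, then $Z^*\le1+\varepsilon$;
\item otherwise $Z^*=\sigma$, which is the delay of local execution.
\end{enumerate}
\end{thm}

\begin{proof}
Take the game of Theorem \ref{game}. Its tree of all questions and answers has $N^{O(1)}$ leaves.

\emph{An auxiliary graph.} We turn this tree into an undirected two-terminal multigraph $G$. A leaf becomes one edge, marked with its record or with rejection. At a node where a question is asked, we compose the graphs of the children in parallel. At a node where an answer is given, we compose them in series. Let $s$ and $t$ be the terminals of $G$. Induction on the tree gives two facts.
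\begin{enumerate}
\item[(a)] For each strategy, some placement of the vertices, with $s$ in the cloud and $t$ on the device, cuts exactly the leaves reached by that strategy. In a series composition, place the parts before the chosen answer in the cloud and the parts after it on the device.
\item[(b)] Each placement separating $s$ from $t$ cuts all the leaves reached by some strategy. Indeed, separating the terminals of a parallel composition separates those of every part, and separating the terminals of a series composition separates those of some part.
\end{enumerate}

\emph{Hashing.} Let $\mathcal H$ be a family of $|\F|^{O(1)}$ maps $\F\to\{1,\dots,K\}$ under which any two distinct elements collide with probability at most $1/K$. The standard universal family \cite{cw} has this property. Among $K$ distinct elements, the expected number of colliding pairs is at most $(K-1)/2$. So some $h\in\mathcal H$ takes at least $K/2$ values on them.

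\emph{The task graph.} Set $F^0=1$, $F^c=\sigma$ and $\mu=2\sigma/K\le\varepsilon/2$. We use \emph{heavy}, \emph{medium} and \emph{light} edges, with transfer times $\sigma$, $\mu$ and $\mu/(2K+1)$, respectively.
\begin{itemize}
\item Each vertex of $G$ is a component with no incoming edge. Component $s$ has $C_s=\sigma$, and all other components of the task graph have no work. A heavy edge goes from $t$ to the output $o$.
\item For each rejecting edge of $G$, add a component that receives heavy edges from both its ends.
\item For each register $z$ and each $h\in\mathcal H$, create a \emph{lane}. It contains a new path $\nu_0\to\nu_1\to\dots\to\nu_K$ of light edges. For every edge $\{a,b\}$ of $G$ with a record $(z,v)$, it also contains new copies $a',b'$ and the detour
\[
\nu_{h(v)-1}\xrightarrow{\rm light}a'\xrightarrow{\rm medium}b'\xrightarrow{\rm light}\nu_{h(v)}.
\]
Add heavy edges $a\to a'$ and $b\to b'$.
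\item Join every remaining sink to $o$ by a light edge.
\end{itemize}
This graph is acyclic and has $N^{O(1)}$ components. A directed path visits at most one lane and has at most $3K+1$ edges, of which at most $2K+1$ are light. Local execution has delay $\sigma$.

\emph{Satisfiable formulas.} Apply (a) to a valid strategy of load $1$. Put the head of each heavy edge at the location of its tail. This is consistent, because $t$ is local and no rejecting edge is cut. Place the remaining components on the device.

In a given lane, all cut medium edges represent the same record. Their detours thus join the same two components $\nu_{j-1}$ and $\nu_j$, and a path uses at most one of them. Computation contributes at most $1$ to a path, and light edges contribute at most $\mu$. The delay is at most $1+2\mu\le1+\varepsilon$.

\emph{Unsatisfiable formulas.} Consider any partition. If $s$ is local or a heavy edge is cut, the delay is at least $\sigma$. Otherwise $s$ and $t$ are separated, every copy is placed with its original, and no rejecting edge of $G$ is cut.

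By (b), the cut edges of $G$ include the leaves of a valid strategy. By Theorem \ref{game}, they carry at least $N\ge K$ distinct values in some register $z$. Choose $h\in\mathcal H$ that takes at least $K/2$ values on them. In lane $(z,h)$, one path can traverse a cut medium edge for each of these hash values. Its delay is at least $K\mu/2=\sigma$.
\end{proof}

\begin{cor}\label{cons}
Each of the following is NP-hard.
\begin{enumerate}
\item Approximating $Z^*$ within $n^\alpha$, for an absolute constant $\alpha>0$.
\item For fixed rational speedup $\sigma>1$, approximating $Z^*$ within any constant below $\sigma$.
\item For fixed $H\ge28$, approximating $Z^*$ within any constant below $(H-3)/24$ on graphs of depth at most $H$.
\item Distinguishing a user who can meet its deadline with one subchannel and a given virtual machine from a user who misses it by a factor above $n^\alpha$, even with up to $n^\alpha$ subchannels and any virtual machine.
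\end{enumerate}
\end{cor}

\begin{proof}
For 1), take $\varepsilon=1$, $\sigma=N/4$ and $\alpha=1/(3\kappa)$. For large $N$, the gap satisfies
\[
\sigma/2=N/8>N^{2/3}\ge n^{2\alpha}.
\]
For 2), take $\varepsilon$ sufficiently small. For 3), take $\varepsilon=1$ and $\sigma=\lfloor(H-1)/3\rfloor/4$.

For 4), use the instances of 1) with deadline $2$, and let their transfer times be those for one subchannel. The proof for unsatisfiable formulas never counts computation in the cloud. With $q$ subchannels and any virtual machine, it therefore gives delay at least $\sigma/q$. This exceeds $2n^\alpha$ whenever $q\le n^\alpha$.
\end{proof}

Part 4) applies to the demanding strategy of \cite{chen}. Even a polynomial surplus of resources does not allow an efficient algorithm to guarantee a feasible deadline, unless $\mathrm P=\mathrm{NP}$.

\subsection{Task Graphs With Bounded Spread}

We next show that the moving threshold has the right dependence on $W$. Here we use two published results.

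The first is the hardness of Label Cover \cite{almss,raz}. An instance is a bipartite graph with a map $\pi_{uv}:\Sigma\to\Sigma$ on each edge. A labeling $a$ satisfies the edge if $\pi_{uv}(a_u)=a_v$. For every $\delta>0$, there is a fixed alphabet $\Sigma$ for which it is NP-hard to distinguish fully satisfiable instances from those in which every labeling satisfies at most a $\delta$ fraction of the edges.

The second is Simon's theorem \cite{simon}. The sensitivity of a Boolean function is the maximum, over its inputs, of the number of single-bit flips that change its value. For every $s$, there is a finite $J(s)$ such that each Boolean function of sensitivity at most $s$ depends on at most $J(s)$ variables.

\begin{thm}\label{spread}
For each fixed rational $W>3$, approximating $Z^*$ within any constant below $W/3$ is NP-hard, even if all transfer times belong to $\{1,W\}$.
\end{thm}

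\begin{proof}
Take a Label Cover instance with $\delta<J(W)^{-2}$ and $\Sigma=\{1,\dots,M\}$. Fix a small rational $\varepsilon>0$, and let the speedup be $W/\varepsilon$. Call an edge heavy if its transfer time is $W$.

For each vertex $u$ and each $S\subseteq\Sigma$, create a component $(u,S)$ with no incoming edge. Component $(u,\Sigma)$ takes time $W$ locally and $\varepsilon$ in the cloud. All other components have no work. Complete the graph as follows.
\begin{itemize}
\item Add a heavy edge from each $(u,\emptyset)$ to $o$.
\item For each edge $uv$ and each $S$, add a component that receives heavy edges from $(v,S)$ and $(u,\pi_{uv}^{-1}(S))$.
\item For each $(u,S)$, add a path of unit edges through new copies of the components of $u$ indexed by
\[
S,\ S\triangle\{1\},\ S,\ S\triangle\{2\},\ \dots,\ S\triangle\{M\},\ S.
\]
Each copy receives a heavy edge from its original.
\item Join every remaining sink to $o$ by a unit edge.
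\end{itemize}

Given a satisfying labeling $a$, offload $(u,S)$ exactly when $a_u\in S$. This extends to a partition that cuts no heavy edge. Each path of copies has two cut edges, so the delay is at most $3+\varepsilon$.

Conversely, suppose that a partition has delay below $W$. Let $f_u(S)$ indicate whether $(u,S)$ is offloaded. No heavy edge is cut and no $(u,\Sigma)$ is local. Hence
\[
f_u(\emptyset)=0,\quad f_u(\Sigma)=1,\quad f_v(S)=f_u(\pi_{uv}^{-1}(S)).
\]
The paths of copies show that each $f_u$ has sensitivity below $W/2$. It therefore depends on a nonempty set $A_u$ of at most $J(W)$ labels. The last identity gives $A_v\subseteq\pi_{uv}(A_u)$. Choosing each label independently and uniformly from $A_u$ satisfies every edge with probability at least $J(W)^{-2}>\delta$.

Thus it is NP-hard to distinguish $Z^*\le3+\varepsilon$ from $Z^*\ge W$.
\end{proof}

\section{Related Work}\label{related}

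Earlier guarantees for offloading mostly concern restricted task graphs. Kao \emph{et al.} in \cite{hermes} gave approximation schemes for tree-like graphs. Ait Aba \emph{et al.} in \cite{aba} studied the present objective with arbitrary execution times on two platforms. They proved NP-completeness for graphs of depth three and gave exact algorithms for several graph classes. We know of no earlier super-constant lower bound stated for this problem, and no earlier ratio $o(n)$ for general graphs. Maack \emph{et al.} in \cite{scs} considered a sequential server and a priced cloud. Davies \emph{et al.} in \cite{davies} proved hardness for a different model, in which non-uniform delays apply between any two machines.

The closest lower bounds concern Label Cut and Minimum Monotone Satisfying Assignment. Zhang \emph{et al.} in \cite{zhang}, and Dinur and Safra in \cite{ds}, proved NP-hardness within $2^{(\log n)^{1-o(1)}}$ for these problems, where $n$ is the input size. Our auxiliary graph is the usual series-parallel representation of a monotone formula. Applying our lane construction to their instances would suffice for fixed speedup, but would give only a subpolynomial factor in $n$. Chlamt\'a\v c \emph{et al.} in \cite{cmv} obtained polynomial hardness for monotone formulas under a hypergraph Dense-vs-Random conjecture. Marx in \cite{marx}, and Guruswami \emph{et al.} in \cite{glrz}, created parameterized gaps by fixing a hash of a solution before checking it. Our digests serve the same purpose, with only $O(\log N)$ bits for a gap of $N$.

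Several of our tools adapt established ideas. The fixed threshold follows the layer selection of Charikar \emph{et al.} \cite{cgs} for cuts with local guarantees. Replacing a long answer by a digest and a few openings is due to Merkle \cite{merkle} and Kilian \cite{kilian}. Shortening the answers repeatedly before applying an expensive inner code follows proof composition \cite{as,almss}. The linearized polynomials $\Delta_u$ are those of Gabidulin codes \cite{gab}. The counting in Lemma \ref{short} is modeled on the detection of double spending \cite{cfn}, where two conflicting responses reveal a secret. Finally, Theorem \ref{spread} decodes long codes through their relevant variables, as in \cite{agh}.

\section{Conclusion}\label{concl}

We studied delay-optimal partition of general task graphs under the critical-path model. Unless $\mathrm P=\mathrm{NP}$, the best polynomial-time ratio lies between $n^\alpha$ and $O(\sqrt n)$. Under the same assumption, it equals $\sigma$ for fixed speedup $\sigma$, and grows linearly with a fixed depth or a fixed data spread. An offloading service that promises nearly optimal delay must therefore restrict its applications or change its execution model.

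These are worst-case results, and our reduction gives a very small $\alpha$. Determining the exact exponent remains open.

\end{document}
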